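\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\Th}{T^{\rm high}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ml}{\mu_{\rm loc}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A short derivation of the optimal smoothing factors of mass-based relaxation for the Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit He's three mass-based multigrid relaxation schemes for the two-dimensional Stokes equations, discretized by the marker-and-cell scheme on a uniform grid. With standard coarsening, local Fourier analysis gives the optimal smoothing factors $\frac13$, $\frac13$ and $\sqrt{1/3}$ for the distributive, Braess-Sarazin and $\sigma$-Uzawa schemes. The last value is the difficult one, and its original proof divides the parameter space according to the sign of a discriminant. We give a short, self-contained proof of all three results. For every choice of real parameters, the product of two eigenvalues of the Uzawa symbol is the symbol of a damped scalar smoother for the Laplacian. This gives the lower bound in one line, and the equality case leads to all optimal parameters. No formula for the roots of a quadratic is needed.
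\end{abstract}

\section{Introduction}\label{sec:intro}

The speed of a multigrid method for the Stokes equations depends largely on its relaxation scheme. Common choices are distributive \cite{BD}, Braess-Sarazin \cite{BS} and Uzawa-type relaxation \cite{GNOR}, and their parameters are usually selected by minimizing the smoothing factor of local Fourier analysis (LFA) \cite{TOS}. We work with the two-dimensional marker-and-cell (MAC) scheme on a uniform grid, with standard coarsening. In this setting, He and MacLachlan \cite{HM} obtained the optimal factors $\frac35$, $\frac35$ and $\sqrt{3/5}$ for Jacobi-based versions of the three schemes. Greif and He \cite{GH} observed that the bilinear mass stencil $Q$ smooths the Poisson equation better than Jacobi does. He \cite{He21} then built $Q$ into the three schemes, calling them $Q$-DR, $Q$-BSR and $Q$-$\sigma$-Uzawa, and proved that their optimal factors are $\frac13$, $\frac13$ and $\sqrt{1/3}$.

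Nearly all of that proof concerns the Uzawa scheme \cite[Theorem 3.6]{He21}. Following \cite{HM}, it solves a quadratic equation for two of the eigenvalues and distinguishes three parameter regimes, in which these eigenvalues are always complex, always real, or of both kinds. Three auxiliary theorems dispose of the first two regimes. In the third, the real and complex modes are balanced along a surface in parameter space, and further estimates exclude the two sides of that surface. A later paper \cite{He22} treats coarsening by three and, describing the Uzawa proof as tedious, defers it to an appendix. We know of no shorter proof in the literature.

Our proof uses neither the three regimes nor the auxiliary theorems. The product of the two eigenvalues has the form $1-k\widetilde Q\widetilde A_s$, where $\widetilde A_s$ is the symbol of the scalar Laplacian and $k$ does not depend on the frequency. This formula is already in \cite{He21}, where it serves as the squared modulus of a complex eigenvalue. The point here is to use it for real eigenvalues too, where it can be negative. The squared smoothing factor is then at least the scalar optimum $\frac13$. Equality determines the quadratic, and one polynomial identity shows that the bound is attained. We also give a short proof of the range of $\widetilde Q\widetilde A_s$, which \cite{He21} quotes from \cite{GH}. As a by-product, we prove the optimal factor $\frac13$ for the inexact scheme $Q$-IBSR (one Jacobi sweep on the Schur complement, started from zero), which is supported in \cite{He21} by experiments.

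The tools are classical. Bounding a spectral radius from below by a determinant is Kahan's argument for successive overrelaxation \cite{Kahan}. Our upper bound is an instance of the convexity of the Schur--Cohn stability triangle for real quadratics, although we check it directly. The square root of the optimal scalar factor also appears in a convergence estimate for an inexact Uzawa method with variable parameters \cite[Corollary 3.1]{IXZ}, and an analytic bound on the smoothing factor of a Gauss-Seidel-based Uzawa scheme is given in \cite{GNOR}.

Section \ref{sec:disc} fixes the discretization and the schemes, Section \ref{sec:smooth} contains the proofs, and Section \ref{sec:concl} concludes.

\section{Discretization and relaxation schemes}\label{sec:disc}

The Stokes equations for a planar velocity $\boldsymbol u$ and a pressure $p$ are
\[
-\triangle\boldsymbol u+\nabla p=\boldsymbol f,\qquad \nabla\cdot\boldsymbol u=0 .
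\]
On a square grid of width $h$, the MAC scheme stores the pressure at cell centers and the normal velocity at edge midpoints. The discrete operator is
\[
\cL=\begin{pmatrix}A&B^T\\ B&0\end{pmatrix},\qquad A=\begin{pmatrix}A_s&0\\0&A_s\end{pmatrix}.
\]
Here $B^T$ is the gradient formed from differences of adjacent pressures, and $A_s$ is the five-point Laplacian. The stencils of $A_s$ and of the bilinear mass matrix $Q$ are
\[
A_s=\frac1{h^2}\begin{bmatrix}&-1&\\-1&4&-1\\&-1&\end{bmatrix},\qquad
Q=\frac{h^2}{36}\begin{bmatrix}1&4&1\\4&16&4\\1&4&1\end{bmatrix}.
\]

\subsection{Relaxation schemes}

The schemes of \cite{He21} approximate $A$ by $\alpha C$, where $C^{-1}={\rm diag}(Q,Q)$, and damp the correction by a factor $\omega$. All parameters below are real, and $\alpha$, $\sigma$ and $\omega_J$ are nonzero.

{\bf Distributive relaxation}: The error propagator of $Q$-DR is $\cS_D=I-\omega PM_D^{-1}\cL$, with
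\[
P=\begin{pmatrix}I&B^T\\0&-A_s\end{pmatrix},\qquad
M_D=\begin{pmatrix}\alpha C&0\\B&\alpha Q^{-1}\end{pmatrix}.
\]

{\bf Braess-Sarazin relaxation}: For $Q$-BSR it is $\cS_B=I-\omega M_B^{-1}\cL$, with
\[
M_B=\begin{pmatrix}\alpha C&B^T\\B&0\end{pmatrix}.
\]
Applying $M_B^{-1}$ requires a solve with $H=BC^{-1}B^T$. In $Q$-IBSR this solve is replaced by one Jacobi sweep of weight $\omega_J$, started from zero. By block elimination, this amounts to replacing $M_B$ by
\[
M_I=\begin{pmatrix}\alpha C&B^T\\B&\alpha^{-1}\big(H-\omega_J^{-1}{\rm diag}(H)\big)\end{pmatrix}.
\]

{\bf $\sigma$-Uzawa relaxation}: For $Q$-$\sigma$-Uzawa it is $\cS_U=I-\omega M_U^{-1}\cL$, with
\[
M_U=\begin{pmatrix}\alpha C&0\\B&-\sigma^{-1}I\end{pmatrix}.
\]

\section{Smoothing analysis}\label{sec:smooth}

LFA represents an operator on the infinite grid by its symbol, that is, by its action on the modes $e^{i\bt\cdot\boldsymbol x/h}$. We mark symbols by a tilde. The high frequencies for standard coarsening are
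\[
\Th=\left[-\tfrac\pi2,\tfrac{3\pi}2\right)^2\setminus\left[-\tfrac\pi2,\tfrac\pi2\right)^2 .
\]

\begin{definition}
The smoothing factor of $\cS$ is $\ml=\max_{\bt\in\Th}\rho(\widetilde\cS(\bt))$, where $\rho$ is the spectral radius. The optimal smoothing factor is the minimum of $\ml$ over the parameters of the scheme.
\end{definition}

Put $c_j=\cos\theta_j$. The symbols of $B^T$, $A_s$ and $Q$ are, respectively,
\[
g=\frac{2i}{h}\begin{pmatrix}\sin(\theta_1/2)\\ \sin(\theta_2/2)\end{pmatrix},\qquad
a=g^*g=\frac{2(2-c_1-c_2)}{h^2},\qquad
q=\frac{h^2}{9}(2+c_1)(2+c_2),
\]
and the symbol of $B$ is $g^*$. Both $a$ and $q$ are positive on $\Th$. All eigenvalues below depend on $\bt$ only through
\[
m_r=qa=\tfrac29(2+c_1)(2+c_2)(2-c_1-c_2).
\]

\begin{lemma}\label{lem}
The range of $m_r$ on $\Th$ is $[\frac89,\frac{16}9]$. For every real $k$,
\[
\max_{\bt\in\Th}|1-km_r|\ge\tfrac13,
\]
with equality if and only if $k=\frac34$.
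\end{lemma}

\begin{proof}
At a high frequency one of $c_1,c_2$ is nonpositive. So the three factors $2+c_1$, $2+c_2$ and $2-c_1-c_2$ have the form $1+t_j$, with $t_j\ge0$ and $t_1+t_2+t_3=3$. Their product is at least $1+3=4$ by expansion, and at most $2^3=8$ by the arithmetic--geometric mean inequality. It passes from $4$ to $8$ along the segment from $(\pi,\pi)$ to $(\frac\pi2,\frac\pi2)$, which lies in $\Th$. This gives the range.

The inequality $|1-km_r|\le\frac13$ forces $k\ge\frac34$ at $m_r=\frac89$, and $k\le\frac34$ at $m_r=\frac{16}9$. For $k=\frac34$ the maximum is $\frac13$.
\end{proof}

To find eigenvalues we use the following expansion of a $3\times3$ determinant, valid for all scalars $\beta,\gamma,\delta,\varepsilon$:
\begin{equation}\label{eq:det}
\det\begin{pmatrix}\beta I&\gamma g\\ \delta g^*&\varepsilon\end{pmatrix}=\beta(\beta\varepsilon-\gamma\delta a).
\end{equation}
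For $M=M_B$, $M_I$ or $M_U$, the matrix $\widetilde\cL-\lambda\widetilde M$ has this form with $\beta=(m_r-\alpha\lambda)/q$.

\subsection{Mass-based distributive relaxation}

For $Q$-DR and $Q$-BSR, the reduction to Lemma \ref{lem} is the one in \cite{He21}. We include it for completeness.

\begin{theorem}\label{thm:D}
$Q$-DR has optimal smoothing factor $\frac13$, attained exactly when $\omega/\alpha=\frac34$.
\end{theorem}

\begin{proof}
The matrices $\widetilde\cL\widetilde P$ and $\widetilde M_D$ are lower triangular, with all diagonal entries equal to $a$ and $\alpha/q$, respectively. Since $\widetilde\cS_D$ is similar to $I-\omega\widetilde M_D^{-1}\widetilde\cL\widetilde P$, its only eigenvalue is $1-\omega m_r/\alpha$. Apply Lemma \ref{lem}.
\end{proof}

\subsection{Mass-based Braess-Sarazin-type relaxation}

\begin{theorem}\label{thm:B}
$Q$-BSR has optimal smoothing factor $\frac13$, attained exactly when $\omega/\alpha=\frac34$ and $|1-\omega|\le\frac13$. In particular, for $\alpha=1$ the unique minimizer is $\omega=\frac34$.
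\end{theorem}

\begin{proof}
By \eqref{eq:det}, $\det(\widetilde\cL-\lambda\widetilde M_B)=-a\beta(1-\lambda)^2$. So $\widetilde\cS_B$ has the eigenvalues $1-\omega$, $1-\omega$ and $1-\omega m_r/\alpha$. Apply Lemma \ref{lem}.
\end{proof}

The next remark is not used elsewhere.

\begin{remark}\label{rem:I}
$Q$-IBSR also has optimal smoothing factor $\frac13$. The factor $\beta$ in \eqref{eq:det} again gives the eigenvalue $1-\omega m_r/\alpha$, so $\ml\ge\frac13$. Now take $\omega=\omega_J=1$ and $\alpha=\frac43$, and put $s=1-\frac34m_r\in[-\frac13,\frac13]$. The operator $H=QA_s$ has diagonal $(16\cdot4-4\cdot4)/36=\frac43$, so the last diagonal entry of $\widetilde M_I$ is $-s$. With $z=1-\lambda$ we have $\beta=\alpha(z-s)/q$ and $a=\alpha(1-s)/q$, and \eqref{eq:det} gives
\[
\det(\widetilde\cL-\lambda\widetilde M_I)=\beta\big(\beta(1-z)s-z^2a\big)
=-\frac{\alpha^2}{q^2}(z-s)\big(z^2-s(1+s)z+s^2\big).
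\]
Choose a real $\phi$ with $2\cos\phi=1+s$. The roots are $s$ and $se^{\pm i\phi}$, all of modulus $|s|\le\frac13$.
\end{remark}

\subsection{Mass-based Uzawa-type relaxation}

We come to the main result, \cite[Theorem 3.6]{He21}. We state the conditions on the parameters as necessary as well as sufficient.

\begin{theorem}\label{thm:U}
Over all real $\omega$ and all real nonzero $\alpha,\sigma$, the optimal smoothing factor of $Q$-$\sigma$-Uzawa is $\mu=\sqrt{1/3}$. It is attained if and only if
\begin{equation}\label{eq:opt}
\frac1{3\mu}\le\omega\le\frac2{3(1-\mu)},\qquad
\alpha=\frac{8\omega^2}{3(3\omega-1)},\qquad
\sigma=\frac1{3\omega-1}.
\end{equation}
For these parameters, $m_2:=4\alpha\sigma/(1+\sigma)^2$ equals $\frac{32}{27}$, so that $\mu=\sqrt{1-9m_2/16}$.
\end{theorem}

\begin{proof}
Formula \eqref{eq:det}, with $\gamma=1$, $\delta=1-\lambda$ and $\varepsilon=\lambda/\sigma$, gives
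\[
\det(\widetilde\cL-\lambda\widetilde M_U)=\frac{\alpha^2}{\sigma q^2}
\Big(\lambda-\frac{m_r}\alpha\Big)\Big(\lambda^2-\frac{(1+\sigma)m_r}{\alpha}\lambda+\frac{\sigma m_r}\alpha\Big).
\]
As in \cite{He21}, put $x=(1+\sigma)\omega/\alpha$ and $y=\sigma\omega^2/\alpha$. The eigenvalues $1-\omega\lambda$ of $\widetilde\cS_U$ are then $z_0=1-\omega m_r/\alpha$ and a pair $z_1,z_2$, real or complex conjugate, with
\[
z_1+z_2=2-xm_r,\qquad z_1z_2=1-(x-y)m_r .
\]

\emph{Lower bound.} By Lemma \ref{lem},
\begin{equation}\label{eq:low}
\ml^2\ \ge\ \max_{\bt\in\Th}|z_1z_2|\ =\ \max_{\bt\in\Th}|1-(x-y)m_r|\ \ge\ \tfrac13 .
\end{equation}

\emph{Equality.} Suppose that $\ml=\mu$. Then $x-y=\frac34$ by the same lemma, so $z_1z_2=-\mu^2$ at $m_r=\frac{16}9$. A pair with negative product is real. Neither modulus exceeds $\mu$, so the pair is $\pm\mu$, and its sum $2-\frac{16}9x$ vanishes. Hence
\begin{equation}\label{eq:xy}
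x=\tfrac98,\qquad y=\tfrac38 .
\end{equation}

\emph{Upper bound.} Conversely, assume \eqref{eq:xy} and put $\tau=2-\frac98m_r\in[0,1]$. Then $z_1+z_2=\tau$ and $z_1z_2=(2\tau-1)/3$, that is,
\begin{equation}\label{eq:conv}
(z-z_1)(z-z_2)=(1-\tau)\big(z^2-\tfrac13\big)+\tau\big((z-\tfrac12)^2+\tfrac1{12}\big).
\end{equation}
The right side is positive for real $z$ with $z^2>\frac13$, while a nonreal root has $|z|^2=z_1z_2\le\frac13$. Thus $|z_1|,|z_2|\le\mu$ on $\Th$.

\emph{Parameters.} We have shown that $\ml=\mu$ if and only if \eqref{eq:xy} holds and $|z_0|\le\mu$ on $\Th$. Condition \eqref{eq:xy} requires $\omega\neq0$, and since $x=\omega/\alpha+y/\omega$, it reads
\[
\frac\omega\alpha=\frac98\Big(1-\frac1{3\omega}\Big),\qquad \sigma=\frac{3\alpha}{8\omega^2}.
\]
These are the formulas for $\alpha$ and $\sigma$ in \eqref{eq:opt}. As $m_r$ runs from $\frac89$ to $\frac{16}9$, the eigenvalue $z_0$ then runs from $\frac1{3\omega}$ to $\frac2{3\omega}-1$. Both values lie in $[-\mu,\mu]$ exactly when $\frac{1-\mu}2\le\frac1{3\omega}\le\mu$, which is the range of $\omega$ in \eqref{eq:opt}. The choice $(\omega,\alpha,\sigma)=(1,\frac43,\frac12)$ satisfies \eqref{eq:opt}, so the bound is attained. Finally, $m_2=4y/x^2=\frac{32}{27}$.
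\end{proof}

\begin{remark}\label{rem:gen}
The optimal value depends only on the range of $m_r$. Suppose that another stencil in place of $Q$, or another set of high frequencies, gives the range $[\eta_1,\eta_2]$ with $0<\eta_1<\eta_2$. Put $r=(\eta_2-\eta_1)/(\eta_2+\eta_1)$. The identity $\eta_2(1-k\eta_1)-\eta_1(1-k\eta_2)=\eta_2-\eta_1$ shows that $\max|1-km_r|\ge r$, so \eqref{eq:low} becomes $\ml^2\ge r$.

Now take $\omega=1$, $\alpha=(\eta_1+\eta_2)/2$ and $\sigma=\eta_1/\eta_2$. Then $z_0=z_1z_2\in[-r,r]$. The polynomial $(z-z_1)(z-z_2)$ is affine in $m_r$, so it is a convex combination of its endpoint values $z^2-r$ and $z^2-2(1-\sigma)z+r$. The latter is positive on the real line, because $r=(1-\sigma)/(1+\sigma)>(1-\sigma)^2$. The argument after \eqref{eq:conv} applies, and the optimal smoothing factor is $\sqrt r$. The range $[\frac12,2]$ for Jacobi gives the value $\sqrt{3/5}$ of \cite{HM}. The range $[\frac56,\frac{16}9]$ for $Q$ with coarsening by three \cite[Theorem 3.1]{He22} gives the value $\sqrt{17/47}$ of \cite{He22}.
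\end{remark}

\section{Conclusion}\label{sec:concl}

For the two-dimensional MAC scheme with standard coarsening, the optimal LFA smoothing factors of the mass-based schemes all come from the scalar problem in Lemma \ref{lem}. In the distributive and Braess-Sarazin schemes, the scalar symbol $1-km_r$ limits the smoothing as an eigenvalue. In the Uzawa scheme, a symbol of this form is also the product of two eigenvalues, which accounts for the square root. Our results concern smoothing factors only; measured two-grid, $V$-cycle and $W$-cycle convergence factors are reported in \cite{He21}.

\begin{thebibliography}{10}

\bibitem{BS} D.~Braess and R.~Sarazin, \emph{An efficient smoother for the Stokes problem}, Appl. Numer. Math., 23 (1997), pp.~3--19.

\bibitem{BD} A.~Brandt and N.~Dinar, \emph{Multigrid solutions to elliptic flow problems}, in Numerical Methods for Partial Differential Equations, Academic Press, 1979, pp.~53--147.

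\bibitem{GNOR} F.~J. Gaspar, Y.~Notay, C.~W. Oosterlee, and C.~Rodrigo, \emph{A simple and efficient segregated smoother for the discrete Stokes equations}, SIAM J. Sci. Comput., 36 (2014), pp.~A1187--A1206.

\bibitem{GH} C.~Greif and Y.~He, \emph{A closed-form multigrid smoothing factor for an additive Vanka-type smoother applied to the Poisson equation}, arXiv:2111.03190, 2021.

\bibitem{He21} Y.~He, \emph{Novel mass-based multigrid relaxation schemes for the Stokes equations}, arXiv:2111.04922, 2021.

\bibitem{He22} Y.~He, \emph{Optimal smoothing factor with coarsening by three for the MAC scheme for the Stokes equations}, arXiv:2203.04474, 2022.

\bibitem{HM} Y.~He and S.~P. MacLachlan, \emph{Local Fourier analysis of block-structured multigrid relaxation schemes for the Stokes equations}, Numer. Linear Algebra Appl. (2018), e2147.

\bibitem{IXZ} K.~Ito, H.~Xiang, and J.~Zou, \emph{An inexact Uzawa algorithm for generalized saddle-point problems and its convergence}, arXiv:1408.5547, 2014.

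\bibitem{Kahan} W.~Kahan, \emph{Gauss-Seidel methods of solving large systems of linear equations}, PhD thesis, University of Toronto, 1958.

\bibitem{TOS} U.~Trottenberg, C.~W. Oosterlee, and A.~Sch\"uller, \emph{Multigrid}, Academic Press, 2001.

\end{thebibliography}

\end{document}
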